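\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\mR}{\mathfrak{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Minimax Regret for Crowdsourced Classification\\ When the Experts Are Anonymous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a crowd match a classifier trained on expert labels if nobody knows which workers are the experts? We consider $s$ independently drawn two-coin workers, each an expert with probability at least $q$, who label disjoint samples of sizes $n_1\ge\dots\ge n_s$ with total $N$. The regression function is twice differentiable and satisfies margin and nondegeneracy conditions. We prove a minimax lower bound on the regret for all sample sizes and all $q$. It is governed by the sum of $\sqrt{n_j\log(ej)}/j$ over the workers with $n_j\ge\log(ej)$. A classifier that does not know $q$ attains the bound up to a constant if $q$ is bounded away from one and the sample sizes are equal or satisfy two mild conditions. For fixed $q\in(0,1)$ and $n$ labels per worker in dimension $d$, the minimax regret has order $N^{-4/(d+4)}+n^{-1}\min\{n,\log(es)\}^{-3}+(1-q)^s$. Hence the oracle rate requires order $N^{4/(d+4)}/\log^3N$ labels per worker, even if $99\%$ of the workers are experts.
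\end{abstract}

\section{Introduction}\label{sec:intro}

Large training sets are often labeled by a crowd of workers whose reliability is unknown. The usual description of such a worker is the two-coin model, which gives her a sensitivity and a specificity \citep{DS79,R10}. If every instance is labeled many times, the workers can be checked against one another, and the optimal error of label aggregation is well understood \citep{KOS14,GLZ16}. If the goal is to train a classifier, it can be more economical to label each instance once \citep{KLA18}.

With single labels, the main difficulty is the decision threshold. A worker's regression function is an affine image of the true one, so her data reveal the level sets but not which of them is the Bayes boundary. One remedy is to assume that the noise preserves the boundary \citep{CFS20}. Another is to assume that the true regression function approaches both $0$ and $1$ \citep{SBH13,RK19}.

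\citet{DQC22} make neither assumption. They analyze an enhanced nearest neighbor classifier (ENN) with known worker quality. With $N$ labels in dimension $d$, their condition for the oracle rate $N^{-4/(d+4)}$ is that each worker label many more than $N^{d/(d+4)}$ instances. For unknown quality they propose ENN2, which uses an identified expert, and ENN3, which uses no expert data and is supported by experiments. This leaves open how well any method can do without expert data, and how many labels per worker it needs.

We answer both questions under an assumption that favors the learner: a fraction $q$ of the worker population consists of experts, although their identities are hidden. Our main contribution is a lower bound for all procedures and all workloads $n_1\ge\dots\ge n_s$. For fixed $q\in(0,1)$, it adds to the oracle rate a term of order $\Gamma^{-2}$, where
\begin{equation}\label{eq:Gamma}
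\Gamma=\sum_{j:\;n_j\ge\log(ej)}\frac{\sqrt{n_j\log(ej)}}{j}.
\end{equation}
In particular, no method is uniformly consistent if the workloads are bounded, however many workers are hired. For $d\le3$, the sample size condition of ENN no longer suffices for any method.

The second contribution is a classifier that attains the bound, for $q$ bounded away from one and under two conditions on the workloads that are not needed when these are equal. The third concerns an unlimited crowd with $n$ labels per worker. For fixed $q$, we find the remaining ambiguity in a nonconstant regression function, including its leading constant as $n\to\infty$.

The closest technical precedent is \citet{CDRV21}. They estimate the smallest of $s$ Gaussian means, observed with unit variance, when a fraction $q$ of the means equal the minimum. For $q\le1/2$ their minimax rate is $\log^2(1/q)/\log^{3/2}s$. The logarithmic factors in our rate for equal workloads $n\ge\log s$ are the ones their result predicts. Their proofs use Chebyshev polynomials at a single noise level. In \eqref{eq:Gamma} the contributions of different workloads add up, and the sum can exceed the best single contribution by an unbounded factor (Section~\ref{sec:examples}). We therefore need different arguments. The lower bound hides one perturbation from all workloads at once, using a contour estimate that \citet{N76} devised for M\"untz polynomials. The upper bound combines all workloads through the Poisson--Jensen inequality. Complex analysis has been used for other functionals of mixtures by \citet{PSW17}.

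Binomial mixtures with equal numbers of trials have been studied in Wasserstein distance \citep{TKV17,V19} and for the mass above a fixed threshold \citep{L26}. \citet{LBK25} estimate the mixing density with unequal numbers of trials and leave the minimax rate open. To our knowledge, the rate in terms of \eqref{eq:Gamma} is new even for the endpoint of a binomial mixture.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:upper} gives the matching classifier. Examples and discussions follow in Sections~\ref{sec:examples} and~\ref{sec:disc}. All proofs are in the Supplementary Materials.

\section{Preliminaries}\label{sec:pre}

The ground truth distribution $P$ on $[0,1]^d\times\{0,1\}$ has marginal $\bar P$, regression function $\eta(x)=\PP(Y=1\mid X=x)$ and Bayes classifier $\phi^*=\one\{\eta\ge1/2\}$. The class $\mathcal P$ consists of the distributions satisfying (A1)--(A4) in Appendix~\ref{sec:assumptions} with a fixed constant $M$. These ask for a density bounded above and below, two bounded derivatives of $\eta$, a linear margin condition, and a lower bound on the variance of $\eta(X)$.

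There are $s$ workers. Worker $j$ labels $n_j$ instances, and we call $n_j$ her workload. The workloads $n_1\ge\dots\ge n_s\ge1$ are fixed in advance, and $N=\sum_jn_j$. The sensitivities and specificities $(a^j,b^j)$ are drawn independently from an unknown law $G$ on $\{(a,b)\in[0,1]^2:a+b\ge1\}$. Given these, all observations $(X_i^j,Y_i^j)$ are independent, $X_i^j\sim\bar P$, and worker $j$ has regression function
\begin{equation}\label{eq:model}
\eta^j(x)=a^j\eta(x)+(1-b^j)\{1-\eta(x)\}.
\end{equation}
We call $\beta_j=a^j+b^j-1$ her slope. She is an expert if $a^j=b^j=1$. For $q\in(0,1)$, let $\mathcal G_q$ be the set of laws with $G(\{(1,1)\})\ge q$. The learner sees which worker produced each label, but does not see the qualities.

The regret of a classifier $\widehat\phi$ and the minimax regret are
\[
{\rm Regret}(\widehat\phi)=\E\int|2\eta-1|\,\one\{\widehat\phi\ne\phi^*\}\,d\bar P,
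\qquad
\mR=\inf_{\widehat\phi}\sup_{P\in\mathcal P,\;G\in\mathcal G_q}{\rm Regret}(\widehat\phi),
\]
where the infimum includes randomized procedures. Put $r=4/(d+4)$. The oracle rate, which is optimal for $N$ expert labels, is $N^{-r}$ \citep{AT07,S12}.

Write $L_j=\log(ej)$ and $s_*=\max\{j\le s:L_j\le n_j\}$, so that the sum \eqref{eq:Gamma} runs over $1\le j\le s_*$. Since $\sum_{i\le j}1/i\le L_j$,
\begin{equation}\label{eq:Gbounds}
\sqrt{n_1}\le\Gamma\le\sqrt{n_1}\,\min\{n_1,\log(es)\}^{3/2}.
\end{equation}
The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and $M$, and on the parameters $\kappa$ and $q_1$ where these occur. They depend on $q$ only when we say that $q$ is fixed.

\section{Limits of crowdsourcing classification}\label{sec:lower}

Our first result places no condition on the workloads.

\begin{theorem}\label{thm:lower}
(Minimax Lower Bound) For all $q\in(0,1)$ and all $n_1\ge\dots\ge n_s\ge1$,
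\[
\mR\gtrsim\min\Big\{1,\;(qN)^{-r}+\frac{(1-q)^2\log^4(e/q)}{\Gamma^2}+(1-q)^s\Big\}.
\]
\end{theorem}

The first term is the cost of learning from the experts' labels when their identities are disclosed. The last is the probability that no expert is hired. The middle term is the price of anonymity, and it comes from the following construction.

\begin{pro}\label{pro:pair}
(Two Indistinguishable Crowds) There is an absolute constant $c_*>0$ with the following property. Let $\bar P$ be arbitrary, let $\eta_0$ take values in $(0,3/4]$, and let
\[
0<\epsilon\le\min\{1/4,\;c_*(1-q)\log^2(e/q)/\Gamma\}.
\]
Then there are $G_0,G_1\in\mathcal G_q$ such that the laws of the whole data set under $(\eta_0,G_0)$ and $(e^{-\epsilon}\eta_0,G_1)$ are within total variation distance $1/10$. Under both $G_0$ and $G_1$, every worker has $b^j=1$ and $a^j>0$.
\end{pro}

\begin{remark}
The middle term is obtained with a uniform marginal, a linear regression function, and workers who all have $a^j+b^j>1$, as \citet{DQC22} require. The bound applies to ENN3 and to any modification of it. By \eqref{eq:Gbounds}, $\mR\gtrsim(1-q)^2n_1^{-4}$ for every $s$.
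\end{remark}

This floor reflects a failure of identifiability, which we can measure precisely. Consider two models $(\eta,G)$ and $(\eta',G')$ with $G,G'\in\mathcal G_q$ that give the same law to the $n$ observations of one worker. Their common marginal is arbitrary, and $\eta,\eta'$ are only required to be measurable and not almost surely constant. Let $\Delta_n(q)$ be the supremum of $\|\eta-\eta'\|_{L^\infty(\bar P)}$ over all such pairs.

\begin{theorem}\label{thm:ident}
(Resolution of an Unlimited Crowd) For $n\ge1$ and $q\in(0,1)$, put $t=n^{-1}\arcosh(q^{-1/2})$. Then
\[
\tanh^2t\le\Delta_n(q)\le\sinh^2t .
\]
In particular, $n^2\Delta_n(q)\to\arcosh^2(q^{-1/2})$ as $n\to\infty$.
\end{theorem}

\section{Estimation of the decision threshold}\label{sec:upper}

We now construct a classifier that attains the lower bound. It estimates the level sets from pooled labels, and it finds the threshold by estimating the endpoints of two binomial mixtures. For a constant $\kappa\ge1$, we use two conditions:
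\begin{itemize}
\item[(w.1)] $n_1\le(2+qj)^\kappa n_j$ for all $j\le j_0:=\min\{s,\lceil q^{-1}\log(eN)\rceil\}$;
\item[(w.2)] $n_s\ge C_1\log\{1/(\kappa q)\}$, where $C_1=C_1(d,M)$ is specified in Section~\ref{sec:pfupper}.
\end{itemize}
Condition (w.1) says that the largest workloads decay at most polynomially. Condition (w.2) is void if $q\ge1/\kappa$.

First consider the endpoint problem. Let $\theta_1,\dots,\theta_s$ be drawn independently from an unknown law $H$ on $[0,\theta]$, where $\theta\le1$ and $H(\{\theta\})\ge q$. Given these, we observe independent variables $B_i^j\sim{\rm Bernoulli}(\theta_j)$, $i\le n_j$, with averages $\bar B^j$. We wish to estimate $\theta$.

The first $j$ workers allow us to estimate $\varphi_H(\omega)=\int e^{\ii\omega u}dH(u)$ up to the frequency $\omega_j=\sqrt{n_jL_j}/8$. Put $\Omega=\max_{j\le s_*}\omega_j$, and for $\omega\in[0,\Omega]$ let $j(\omega)$ be the largest $j\le s_*$ with $\omega_j\ge\omega$. Define
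\[
\ell(\omega)=\frac{L_{j(\omega)}}4,\qquad
\tilde\Gamma=\int_0^\Omega\ell(\omega)\,d\omega,\qquad
\bar\ell=\frac{\tilde\Gamma}{\Omega},\qquad
\|f\|_*=\frac1\Omega\int_0^\Omega e^{\ell(\omega)}|f(\omega)|\,d\omega .
\]
At frequency $\omega$ the estimation error will be $O(e^{-\ell(\omega)})$. Thus $\tilde\Gamma$ is the integral of the logarithmic accuracy, and this is how $\Gamma$ enters the rate.

\begin{algorithm}[htb]
\caption{Endpoint of a binomial mixture with unequal numbers of trials}\label{alg:end}
\begin{algorithmic}[1]
\STATE For $\omega\in[0,\Omega]$ and $j=j(\omega)$, set
\[
\widehat\varphi(\omega)=\frac1j\sum_{l=1}^j\sum_{k=0}^{n_j}e^{-n_j/4}\frac{(n_j/4)^k}{k!}\prod_{i=1}^k\Big(1+\frac{4\ii\omega B_i^l}{n_j}\Big).
\]
\STATE Set $w_j=\big[\{\bar\ell+\log(jn_1/n_j)\}/n_j\big]^{1/2}$ and $\widehat\theta_0=\max_{j\le s}(\bar B^j-w_j)_+$.
\STATE {\bf return} $\widehat\theta=\min\big\{1,\ \inf_{t,H'}\big(t+\|\widehat\varphi-\varphi_{H'}\|_*/\tilde\Gamma\big)\big\}$, where $t$ ranges over $[\widehat\theta_0,1]$ and $H'$ over the laws on $[0,t]$.
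\end{algorithmic}
\end{algorithm}

\begin{pro}\label{pro:end}
(Endpoint Estimation) Under (w.1), Algorithm~\ref{alg:end} satisfies
\[
\E(\widehat\theta-\theta)^2\lesssim\log^4(e/q)/\Gamma^2+(1-q)^s .
\]
\end{pro}

To apply this to classification, let $\mathcal A$ be the partition of $[0,1]^d$ into cubes of side $1/\lceil4dM^2\rceil$. Let $\gamma$ be their common volume divided by $32M^2$. Write
\[
\pi_1=\E\eta(X),\qquad p_A=\bar P(A),\qquad c_A={\rm Cov}\{\one_A(X),\eta(X)\}.
\]
Given $A\in\mathcal A$ and $u\in[0,1]$, we convert each observation into a bit:
\begin{equation}\label{eq:bit}
B_i^j=\begin{cases}\one_A(X_i^j)&\text{if }Y_i^j=1,\\ \text{an independent Bernoulli}(u)\text{ variable}&\text{if }Y_i^j=0.\end{cases}
\end{equation}
An expert's bits have mean
\begin{equation}\label{eq:theta}
\theta_{A,u}=c_A+\pi_1p_A+(1-\pi_1)u .
\end{equation}
If $|u-p_A|\le c_A$, no worker has a larger mean (Lemma~\ref{lem:bits}), so $\theta_{A,u}$ is an endpoint. Two values of $u$ then determine $\pi_1$ and $c_A$, and these determine the threshold. Algorithm~\ref{alg:class} carries this out. Its constant $n_\circ=n_\circ(d,M)$ is specified in Section~\ref{sec:pfupper}.

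\begin{algorithm}[htb]
\caption{Classification with anonymous experts}\label{alg:class}
\begin{algorithmic}[1]
\STATE If $n_j<n_\circ$, retain worker $j$ and put all her data in the pool. Otherwise, use her first $\lfloor n_j/2\rfloor$ observations to compute the empirical covariances of $\one_A(X)$ and $Y$, $A\in\mathcal A$. If the largest is at least $4\gamma$, retain her and put her remaining data in the pool.
\STATE Let $m$ be the size of the pool. From the pool compute the mean label $\widehat\mu$, the frequencies $\widehat p_A$, and the empirical covariances $\widehat e_A$ of $\one_A(X)$ and $Y$.
\STATE Let $\widehat\eta(x)$ be the value at $x$ of the least squares affine fit to the pooled data with $\|X-x\|_\infty\le m^{-1/(d+4)}$, truncated to $[0,1]$. Set it to $0$ if the fit is not unique.
\STATE Let $A$ maximize $\widehat e_A$ and put $u=\gamma\lfloor\widehat p_A/\gamma\rfloor$. Apply Algorithm~\ref{alg:end} to the bits \eqref{eq:bit} of all $N$ observations to obtain $\widehat\theta_{A,u}$ and $\widehat\theta_{A,u+\gamma}$. Set
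\[
\widehat\pi_1=1-(\widehat\theta_{A,u+\gamma}-\widehat\theta_{A,u})/\gamma,\qquad
\widehat c=\widehat\theta_{A,u}-\widehat\pi_1\widehat p_A-(1-\widehat\pi_1)u .
\]
\STATE {\bf return} $\widehat\phi(x)=\one\{\widehat S(x)\ge0\}$, where $\widehat S(x)=\widehat c\,\{\widehat\eta(x)-\widehat\mu\}+\widehat e_A(\widehat\pi_1-1/2)$. If $m=0$ or $u+\gamma>1$, return $\widehat\phi\equiv0$ instead.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
(Matching Upper Bound) Under (w.1) and (w.2), Algorithm~\ref{alg:class}, which uses neither $q$ nor $\kappa$, satisfies
\[
\sup_{P\in\mathcal P,\;G\in\mathcal G_q}{\rm Regret}(\widehat\phi)\lesssim
\min\Big\{1,\;(qN)^{-r}+\frac{\log^4(e/q)}{\Gamma^2}+(1-q)^s\Big\}.
\]
If also $q\le q_1<1$, then $\mR$ has the order of the right-hand side.
\end{theorem}

For equal workloads, both conditions can be dropped.

\begin{corollary}\label{cor:equal}
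(Equal Workloads) If $n_1=\dots=n_s=n$ and $q\le q_1<1$, then for all $n,s\ge1$,
\[
\mR\asymp\min\Big\{1,\;(qN)^{-r}+\frac{\log^4(e/q)}{n\min\{n,\log(es)\}^3}+(1-q)^s\Big\}.
\]
\end{corollary}

\begin{corollary}\label{cor:oracle}
(Sample Size for the Oracle Rate) Fix $q\in(0,1)$ and let $N\to\infty$.

\noindent(i) For any workloads, $\mR\lesssim N^{-r}$ implies $n_1\gtrsim N^{4/(d+4)}/\log^3N$.

\noindent(ii) For equal workloads, $\mR\lesssim N^{-r}$ if and only if $n\gtrsim N^{4/(d+4)}/\log^3N$ and $(1-q)^s\lesssim N^{-r}$.
\end{corollary}

The exponent $4/(d+4)$ is the complement of the exponent $d/(d+4)$ in Corollary~1 of \citet{DQC22}. For $d\le3$, a polynomial range of workloads meets their condition but rules out the oracle rate when the experts are anonymous. For $d\ge4$, the oracle rate is attainable with workloads of smaller order than their condition requires.

Our last result compares an anonymous crowd with an identified expert.

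\begin{corollary}\label{cor:gold}
(Value of Expert Data) Assume (w.1), (w.2), $q\le q_1<1$ and $(1-q)^s\le(qN)^{-r}$. If an independent sample of $n_0\le qN$ observations from $P$ is also given, the minimax regret has order
\[
\min\Big\{1,\;(qN)^{-r}+\frac1{n_0+\Gamma^2/\log^4(e/q)}\Big\}.
\]
\end{corollary}

For locating the threshold, the whole crowd is therefore worth order $\Gamma^2/\log^4(e/q)$ labels from an identified expert.

\section{Examples}\label{sec:examples}

Fix $q\in(0,1)$. In each example, (w.1) and (w.2) hold with a constant $\kappa$.

\paragraph{Power-law workloads.} Let $n_j=\lceil nj^{-\alpha}\rceil$ with fixed $\alpha>0$, on which the constants may depend. Then $n_j\le2nj^{-\alpha}$ for $j\le s_*$, so $\Gamma\asymp\sqrt n$ and $\mR\asymp N^{-r}+1/n+(1-q)^s$. The crowd locates the threshold about as well as one identified expert with the largest workload.

\paragraph{A small core of busy workers.} Give $\lceil N^r\rceil$ instances to each of $\lceil q^{-1}\log(eN)\rceil$ workers, and one instance to everyone else. Then $\Gamma^2\ge N^r$, and the oracle rate is attained as $N\to\infty$. The core supplies a vanishing share of the labels.

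\paragraph{No single workload suffices.} Let $n_j=\lceil n/L_j^3\rceil$ with $n=L_s^4$ and $s\to\infty$. Then $s_*=s$ and $\Gamma\asymp\sqrt n\sum_j1/(jL_j)$, so
\[
\mR\asymp\frac1{n(\log\log s)^2}.
\]
A subsample with $j$ workers and a common workload has at most $n_j$ labels per worker. By Corollary~\ref{cor:equal}, its minimax regret is at least of order $1/(n_jL_j^3)\asymp1/n$. Thus every fixed reduction to equal workloads loses an unbounded factor.

\section{Discussions}\label{sec:disc}

Our bounds assume that each instance is labeled once and that the workloads are chosen in advance. Repeated labeling and sequential hiring lie outside the model. Three questions remain inside it. First, our finite-sample bounds differ by a factor $(1-q)^2$ in the middle term, so we have not determined the rate as $q\to1$. Second, we have not determined it for unequal workloads that violate (w.1) or (w.2). Third, the constants in Algorithm~\ref{alg:class} were chosen to simplify the proofs, and a practical version would need tuning.

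\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\Roman{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\begin{center}\Large\bf Supplementary Materials\end{center}

\subsection{Appendix: Assumptions (A1)--(A4)}\label{sec:assumptions}

Fix $M\ge100$.

(A1) $\bar P$ has a density on $[0,1]^d$ with values in $[1/M,M]$.

(A2) $\eta$ is twice continuously differentiable, and its partial derivatives of orders one and two are bounded in absolute value by $M$.

(A3) $\bar P(|\eta-1/2|\le t)\le Mt$ for all $t>0$.

(A4) ${\rm Var}\{\eta(X)\}\ge1/M$.

\subsection{Proof of Proposition~\ref{pro:pair}}

Under both hypotheses, each worker will have regression function $e^{-t}\eta_0$ for a random $t\ge0$. We construct two laws for $t$: a law $\Pi_0$ on $[0,\infty)$ with mass at least $q$ at $0$, and a law $\Pi_1$ on $[\epsilon,\infty)$ with mass at least $q$ at $\epsilon$. Then $G_0$ is the law of $(e^{-t},1)$ under $\Pi_0$, and $G_1$ is the law of $(e^{-(t-\epsilon)},1)$ under $\Pi_1$. We write $\|\cdot\|$ for the total mass of the absolute value of a signed measure, and identify a function with the measure having that density.

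{\it Step 1: One pole for each scale.} Say that $j$ has level $k$ if $\lceil L_j\rceil=k$, that is, if $e^{k-2}<j\le e^{k-1}$. The sum of $1/j$ over the positive integers of any one level is at least $1/3$. Let $K$ be the level of $s_*$. For $k\le K$, let $m_k$ be the largest workload at level $k$. Since workloads are integers, $m_k\ge k$. Put
\[
\lambda_k=100\sqrt{km_k}\quad(k\le K),\qquad\lambda_{K+1}=\lambda_K,\qquad R=2\sum_{k=1}^{K+1}\lambda_k .
\]
For $2\le k\le K$, every $j$ of level $k-1$ has $j\le s_*$, $n_j\ge m_k$ and $L_j\ge k/3$. That level therefore contributes at least $\sqrt{km_k}/6$ to $\Gamma$. Also $\sqrt{m_1}\le\Gamma$. Hence, with an absolute constant $C$,
\begin{equation}\label{eq:R}
100K^2\le R\le C\Gamma .
\end{equation}
Define
\begin{equation}\label{eq:F}
F(z)=\Big(\frac z{z+R}\Big)^2\prod_{k=1}^{K+1}\frac{z-k+1}{z+\lambda_k}.
\end{equation}
By Lemma~\ref{lem:newman}, $F(z)=\int e^{-zt}d\sigma(t)$ for a signed measure $\sigma=\delta_0+g$ on $[0,\infty)$ with $\|\sigma\|\le5$ and $\|(\delta_0-\delta_\epsilon)*g\|\le16R\epsilon$.

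{\it Step 2: Opening a gap next to the origin.} We have
\[
\frac1{F(z)}=\Big(1+\frac Rz\Big)^2\prod_{k=1}^{K+1}\Big(1+\frac{\lambda_k+k-1}{z-k+1}\Big).
\]
For real $z>K$, each factor is the Laplace transform of $\delta_0$ plus a nonnegative function. So $1/F$ is the transform of $\delta_0+\chi$ for some $\chi\ge0$, and $(\delta_0+\chi)*\sigma=\delta_0$. For $x\ge2K$ the display gives $1/F(x)\le e^{4R/x}$, and thus
\[
I:=\int_0^\epsilon\chi(t)\,dt\le e^{x\epsilon}(e^{4R/x}-1).
\]
Put $y=R\epsilon$ and choose $x=\max\{1,\sqrt y\}/\epsilon$. This is at least $\sqrt R\ge2K$. We obtain $I\le e^5y$ if $y\le1$, and $I\le e^{5\sqrt y}$ if $y\ge1$. By \eqref{eq:R}, $y\le Cc_*(1-q)\log^2(e/q)$. If $c_*$ is small enough, then $e^{5\sqrt y}\le\sqrt{e/q}$ and
\begin{equation}\label{eq:budget}
16y+10I\le C'ye^{5\sqrt y}\le(1-q)/q .
\end{equation}

Let $\rho=\delta_0+\chi\one_{[0,\epsilon]}$. A convolution of measures on $[0,\infty)$, restricted to $[0,\epsilon)$, depends only on the restrictions of its factors to $[0,\epsilon)$. Therefore
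\[
\rho*\sigma-\delta_0=g+(\chi\one_{[0,\epsilon]})*\sigma
\]
vanishes on $[0,\epsilon)$. It follows that $\nu=(\delta_0-\delta_\epsilon)*(\rho*\sigma-\delta_0)$ is supported on $[\epsilon,\infty)$. It has total mass zero and $\|\nu\|\le16y+10I$. Let $\nu_+$ and $\nu_-$ be its positive and negative parts, and put $p=1-q-q\|\nu\|/2$, which is nonnegative by \eqref{eq:budget}. The probability measures
\[
\Pi_0=q\delta_0+q\nu_++p\delta_\epsilon,\qquad\Pi_1=q\delta_\epsilon+q\nu_-+p\delta_\epsilon
\]
have the required supports and atoms. Moreover,
\begin{equation}\label{eq:diff}
\Pi_0-\Pi_1=\tau*\sigma,\qquad\text{where }\tau=q(\delta_0-\delta_\epsilon)*\rho\ \text{ and }\ \|\tau\|\le2q(1+I)\le2 .
\end{equation}

{\it Step 3: Comparing the data.} Fix $j$ and write $n=n_j$. If worker $j$ has regression function $v\eta_0$ with $0<v\le1$, her data have density
\[
f_v=\prod_{i=1}^n\{v\eta_0(x_i)\}^{y_i}\{1-v\eta_0(x_i)\}^{1-y_i}
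\]
with respect to the $n$-fold product of $\bar P$ times counting measure. The difference between her two mixture densities is $D_j=\int f_{e^{-t}}\,d(\Pi_0-\Pi_1)(t)$. Note that $f_v$ is a polynomial in $v$ of degree at most $n$.

If $j>s_*$, then $n\le n_{s_*+1}<L_{s_*+1}<K+1$. Since $F$ vanishes at $0,1,\dots,K$, \eqref{eq:diff} gives $D_j=0$.

Now let $j\le s_*$ have level $k$. Let $\sigma_k$ be the measure whose transform is \eqref{eq:F} with the first $k$ factors of the product removed. Lemma~\ref{lem:newman} gives $\|\sigma_k\|\le5$. Put
\[
\tau_k=\tau*\sigma_k*e^{-\lambda_1t}*\dots*e^{-\lambda_kt},
\]
where the exponentials are functions on $[0,\infty)$. Since $m_1,\dots,m_k\ge n$,
\[
\|\tau_k\|\le\frac{10}{\lambda_1\cdots\lambda_k}\le\frac{10}{100^k\sqrt{k!\,n^k}} .
\]
The transform of $\Pi_0-\Pi_1$ is $z(z-1)\cdots(z-k+1)$ times that of $\tau_k$. The operator $v^k\partial_v^k$ multiplies the monomial $v^z$ by the same factor. Hence
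\[
D_j=\int\big(v^k\partial_v^kf_v\big)\big|_{v=e^{-t}}\,d\tau_k(t).
\]
Each factor of $f_v$ is affine in $v$, so
\[
v^k\partial_v^kf_v=k!\,f_v\sum_{S\subseteq\{1,\dots,n\},\,|S|=k}\ \prod_{i\in S}\psi_i,\qquad
\psi_i=\frac{y_i-v\eta_0(x_i)}{1-v\eta_0(x_i)} .
\]
Under $f_v$, the $\psi_i$ are independent and centered, with variance $\E[v\eta_0/(1-v\eta_0)]\le3$. The products are thus orthogonal, and the Cauchy--Schwarz inequality gives
\[
\|v^k\partial_v^kf_v\|_1\le k!\sqrt{\tbinom nk3^k}\le\sqrt{k!\,(3n)^k}.
\]
Therefore $\|D_j\|_1\le10(\sqrt3/100)^k\le10e^{-4k}\le10(ej)^{-4}$. The workers are independent, so the total variation distance between the two data sets is at most $\frac12\sum_j\|D_j\|_1\le5e^{-4}\pi^4/90<1/10$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

It suffices to prove the bound for each of the three terms, truncated at one. Let $\bar P$ be uniform and $\eta_0(x)=1/4+x_1/2$.

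{\it The second and third terms.} For $0<\epsilon\le1/4$, both $\eta_0$ and $\eta_1=e^{-\epsilon}\eta_0$ define members of $\mathcal P$. The set $\{e^{\epsilon/3}\le2\eta_0\le e^{2\epsilon/3}\}$ has volume at least $\epsilon/3$. On it, $2\eta_0-1\ge\epsilon/4$ and $1-2\eta_1\ge\epsilon/4$. At each of its points, $\widehat\phi(x)$ is a test between the two hypotheses. If the laws of the data are at total variation distance ${\rm TV}$, the two regrets therefore sum to at least
\begin{equation}\label{eq:twopoint}
(1-{\rm TV})\,\epsilon^2/12 .
\end{equation}
The largest $\epsilon$ allowed in Proposition~\ref{pro:pair} gives the second term. For the third, take $\epsilon=1/4$, $\Pi_0=q\delta_0+(1-q)\delta_\epsilon$ and $\Pi_1=\delta_\epsilon$, in the notation of the previous proof. Then $1-{\rm TV}\ge(1-q)^s$.

{\it The first term.} We use Assouad's method. Let each worker be an expert with probability $q$, and have $a^j=b^j=1/2$ otherwise. Disclose the qualities to the learner. Fix a smooth function $\psi\ge0$ supported in $(-1/2,1/2)^d$, with derivatives of orders zero to two bounded by one, and equal to a constant $2c_\psi>0$ on $[-1/4,1/4]^d$. Let $h=c\min\{1,(qN)^{-1/(d+4)}\}$. Choose $\lfloor1/h\rfloor^{d-1}$ disjoint open cubes of side $h$ in $[0,1]^d$, with centers $z_l$ on $\{x_1=1/2\}$. For a vector of signs $\varepsilon$, put
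\[
\eta_\varepsilon(x)=\eta_0(x)+h^2\sum_l\varepsilon_l\,\psi\{(x-z_l)/h\}.
\]
For small $c$, we have $\partial\eta_\varepsilon/\partial x_1\ge1/4$ and $|\eta_\varepsilon-\eta_0|\le1/100$, and (A1)--(A4) hold.

Changing one sign affects only the experts' data. The Kullback--Leibler divergence between the two laws is $O(qNh^{d+4})$, so their total variation distance is at most $1/2$ for small $c$. The set where $\|x-z_l\|_\infty\le h/4$ and $|x_1-1/2|\le c_\psi h^2$ has volume of order $h^{d+1}$, and on it $\varepsilon_l(\eta_\varepsilon-1/2)\ge c_\psi h^2$. Averaging over the signs, each cube contributes at least order $h^{d+3}$ to the regret. The total has order $h^4\asymp\min\{1,(qN)^{-r}\}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:ident}}

Let $Q(y)=\{1+T_n(2y-1)\}/2$, where $T_n$ is the Chebyshev polynomial. Then $Q(\cos^2\alpha)=\cos^2n\alpha$ and $Q(\cosh^2\alpha)=\cosh^2n\alpha$. Put $y_*=\cosh^2t$, so that $Q(y_*)=1/q$.

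{\it Upper bound.} Take two models with the same law. The regression function of a single observed label is an affine function of $\eta$ with slope at least $q$, and likewise of $\eta'$. Hence $\eta'=v_0+\beta_0\eta$ almost surely, with $\beta_0>0$. By symmetry we may assume $\beta_0\le1$.

In both models, write a worker's regression function as $v+\beta\eta$. Since $\eta$ is not constant, there is a bounded function $w$ with $\E w(X)=1$ and $\E[w(X)\eta(X)]=0$. For $k\le n$, one worker's data satisfy $\E\prod_{i\le k}w(X_i)Y_i=\E v^k$. Thus $\E Q(1-v)$ is the same in both models.

In the first model $v\in[0,1]$, so this expectation is at most $1$. Suppose that $v_0<0$. In the second model we then have $v\le1$, and $v=v_0$ for experts. So the expectation is at least $qQ(1-v_0)$. It follows that $1-v_0\le y_*$, that is, $-v_0\le\sinh^2t$. This argument did not use $\beta_0\le1$, and exchanging the models gives $v_0/\beta_0\le\sinh^2t$. Therefore $|v_0|\le\sinh^2t$.

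With $u_0=1-v_0-\beta_0$ we have $1-\eta'=u_0+\beta_0(1-\eta)$. Exchanging the two classes gives $|u_0|\le\sinh^2t$. The bound follows from $\eta'-\eta=v_0(1-\eta)-u_0\eta$.

{\it Lower bound.} Let $l_0,\dots,l_n$ be the Lagrange basis polynomials for the nodes $y_k=\cos^2\{k\pi/(2n)\}$. Since $y_*>1=y_0>\dots>y_n$, the sign of $l_k(y_*)$ is $(-1)^k$, and $l_0(y_*)\ge1$. By Lagrange interpolation, the positive measures
\[
H=q\delta_{y_*}+q\sum_{k\ \rm odd}|l_k(y_*)|\,\delta_{y_k},\qquad
H'=q\sum_{k\ \rm even}l_k(y_*)\,\delta_{y_k}
\]
have the same moments of orders $0,\dots,n$. Since $Q(y_k)$ is $1$ for even $k$ and $0$ for odd $k$, their common mass is $qQ(y_*)=1$.

Let $\bar P$ be uniform, $\eta(x)=x_1$ and $\eta'=\eta/y_*$. Let $G$ be the law of $(y/y_*,1)$ under $H$, and $G'$ the law of $(y,1)$ under $H'$. Both belong to $\mathcal G_q$. In both models a worker has regression function $y\eta'$, and her likelihood is a polynomial in $y$ of degree at most $n$. So the two laws agree, while $\|\eta-\eta'\|_\infty=1-1/y_*=\tanh^2t$. \hfill$\blacksquare$

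\subsection{Proof of Proposition~\ref{pro:end}}

We begin with two deterministic bounds. Since $L_{j(\omega)}\ge\sum_{j\le s_*:\,\omega_j\ge\omega}1/j$, integration gives $\tilde\Gamma\ge\Gamma/32$. Since $\ell$ is nonincreasing, $L_{j(\Omega)}\le4\bar\ell$, so $\Omega=\omega_{j(\Omega)}\le\sqrt{n_1\bar\ell}$. Thus
\begin{equation}\label{eq:det}
\tilde\Gamma\ge\Gamma/32,\qquad 1/n_1\le\bar\ell^{\,3}/\tilde\Gamma^2 .
\end{equation}
Apply Lemma~\ref{lem:experts} to the indicators $\one\{\theta_j=\theta\}$, and let $J$, $\mathcal E$ and $V$ be as in that lemma.

{\it Step 1: The characteristic function.} Fix $\omega$, and write $j=j(\omega)$ and $n=n_j$. Then $\omega\le\sqrt{nL_j}/8\le n/8$. The estimate $\widehat\varphi(\omega)$ is the average of $j$ independent terms, each of modulus at most
\[
(1+16\omega^2/n^2)^{n/2}\le e^{8\omega^2/n}\le e^{L_j/8}.
\]
Given $\theta_l$, the mean of the $l$-th term is the part $k\le n$ of the series
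\[
\sum_{k\ge0}e^{-n/4}\frac{(n/4)^k}{k!}\Big(1+\frac{4\ii\omega\theta_l}n\Big)^k=e^{\ii\omega\theta_l}.
\]
The base of the power has modulus at most $\sqrt5/2$. Using $\one\{k>n\}\le e^{k-n}$, the omitted part is at most $\exp\{n(e\sqrt5/2-1)/4-n\}\le e^{-n/4}\le e^{-L_j/4}$ in modulus. The root mean squared error of $\widehat\varphi(\omega)$ is therefore at most $e^{L_j/8}/\sqrt j+e^{-L_j/4}\le3e^{-\ell(\omega)}$. By Minkowski's inequality,
\[
Z:=\|\widehat\varphi-\varphi_H\|_*\quad\text{satisfies}\quad\E Z^2\le9 .
\]

{\it Step 2: The pilot estimate.} Since $\theta_j\le\theta$, Hoeffding's inequality gives $\PP(\bar B^j-w_j>\theta+u)\le e^{-2n_jw_j^2}e^{-2n_ju^2}$ for $u\ge0$. Integrating, summing over $j$ and using \eqref{eq:det},
\[
\E(\widehat\theta_0-\theta)_+^2\le\sum_j\frac{e^{-2\bar\ell}}{2n_j}\Big(\frac{n_j}{jn_1}\Big)^2\le\frac{e^{-2\bar\ell}}{n_1}\lesssim\frac1{\tilde\Gamma^2}.
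\]
The choice $t=\max\{\theta,\widehat\theta_0\}$, $H'=H$ shows that $\widehat\theta\le\max\{\theta,\widehat\theta_0\}+Z/\tilde\Gamma$. Hence
\begin{equation}\label{eq:over}
\E(\widehat\theta-\theta)_+^2\lesssim\tilde\Gamma^{-2}.
\end{equation}
On $\mathcal E$ we have $\theta-\widehat\theta_0\le|\bar B^J-\theta|+w_J$, with $1/n_J\le V/n_1$ and $Jn_1/n_J\le V^2/q$. Given the $\theta_j$, the fourth moment of $\bar B^J-\theta$ is at most $n_J^{-2}$. Since $V$ has bounded moments,
\begin{equation}\label{eq:under}
\E\big[(\theta-\widehat\theta_0)_+^4\one_{\mathcal E}\big]\lesssim\frac{\{\bar\ell+\log(e/q)\}^2}{n_1^2}\le\frac{\{\bar\ell+\log(e/q)\}^8}{\tilde\Gamma^4}.
\end{equation}

{\it Step 3: The logarithmic integral.} We show that
\begin{equation}\label{eq:goal}
\E\big[(\theta-\widehat\theta)_+^2\one_{\mathcal E}\big]\lesssim\log^4(e/q)/\tilde\Gamma^2 .
\end{equation}
If $\bar\ell<2\pi\log(4/q)$, this follows from $\widehat\theta\ge\widehat\theta_0$ and \eqref{eq:under}. So assume $\bar\ell\ge2\pi\log(4/q)$, and put $x=\tilde\Gamma/\{2\pi\log(4/q)\}$. Then $x\ge\Omega$.

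Let $t\le\theta$, and let $H'$ be a law on $[0,t]$ with $\|\varphi_H-\varphi_{H'}\|_*\le e^{\bar\ell/2}$. The entire function
\[
\Phi(z)=\frac12\int e^{z(u-\theta)}\,d(H-H')(u)
\]
has modulus at most one on the closed right half-plane. For such a function, the Poisson--Jensen inequality \citep[Chapter~II]{G07} states that
\[
\log|\Phi(x)|\le\frac1\pi\int_{-\infty}^\infty\frac{x}{x^2+\omega^2}\log|\Phi(\ii\omega)|\,d\omega .
\]
The integrand is even and nonpositive, and $x/(x^2+\omega^2)\ge1/(2x)$ for $|\omega|\le\Omega$. Also $|\Phi(\ii\omega)|\le|\varphi_H(\omega)-\varphi_{H'}(\omega)|$. By concavity of the logarithm,
\[
\log|\Phi(x)|\le\frac1{\pi x}\int_0^\Omega\log|\Phi(\ii\omega)|\,d\omega
\le\frac\Omega{\pi x}\big(\log\|\varphi_H-\varphi_{H'}\|_*-\bar\ell\big)\le-\log(4/q).
\]
On the other hand, the atom of $H$ at $\theta$ gives $2\Phi(x)\ge q-e^{-x(\theta-t)}$. So $e^{-x(\theta-t)}\ge q/2$, and $\theta-t\le2\pi\log^2(4/q)/\tilde\Gamma$.

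Every pair $(t,H')$ in Algorithm~\ref{alg:end} therefore satisfies either this bound on $\theta-t$, or $\|\widehat\varphi-\varphi_{H'}\|_*\ge e^{\bar\ell/2}-Z$. Since $t\ge\widehat\theta_0$,
\[
\theta-\widehat\theta\le\frac{2\pi\log^2(4/q)+Z}{\tilde\Gamma}+\Big(\theta-\widehat\theta_0-\frac{e^{\bar\ell/2}}{\tilde\Gamma}\Big)_+ .
\]
We have $(y-a)_+^2\le y_+^4/a^2$ for $a>0$. By \eqref{eq:under}, the last term has second moment $O(\bar\ell^{\,8}e^{-\bar\ell}\tilde\Gamma^{-2})=O(\tilde\Gamma^{-2})$ on $\mathcal E$. This proves \eqref{eq:goal}.

Finally, $|\widehat\theta-\theta|\le1$ and $\PP(\mathcal E^c)\le(1-q)^s+1/N$. By the Cauchy--Schwarz inequality, $\Gamma^2\le N\sum_jL_j/j^2\lesssim N$. Together with \eqref{eq:det}, \eqref{eq:over} and \eqref{eq:goal}, this proves the proposition. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

The regret is at most one, so we may assume $qN\ge1$. Apply Lemma~\ref{lem:experts} to the indicators of being an expert. The event $\mathcal E^c$ contributes at most $(1-q)^s+1/N$. Condition on qualities for which $\mathcal E$ holds. The experts' total workload is then $N_e\ge qN/V$.

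{\it Step 1: Screening.} Call worker $j$ weak if $\beta_j<\gamma$. In the data of worker $j$, the covariance of $\one_A(X)$ and $Y$ is $\beta_jc_A$. Its maximum over $A$ is at most $\gamma$ for a weak worker, and at least $8\gamma$ for an expert by Lemma~\ref{lem:bits}. By Hoeffding's inequality and a union bound over $\mathcal A$, there are $c_0>0$ and $n_\circ\ge2$, depending only on $d$ and $M$, with the following property. If $n_j\ge n_\circ$, an expert is dropped, or a weak worker is retained, with probability at most $e^{-c_0n_j}\le1/4$. We take $C_1=2/c_0$, so that (w.2) gives $e^{-c_0n_j/2}\le\kappa q$ for all $j$.

The total workload of the dropped experts has mean at most $N_e/4$. Its variance is at most the sum of $n_j^2e^{-c_0n_j}$ over the experts, which is $O(N_e)$. A weak worker of any workload is retained with probability at most $Ce^{-c_0n_j}$. So the total workload of the retained weak workers has mean and variance at most $C\sum_jn_j^2e^{-c_0n_j}\lesssim qN$.

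By Chebyshev's inequality, outside an event of probability $O\{V/(qN)\}$ the pool contains at least $N_e/4$ labels from experts and at most $CqN$ from weak workers. Let $\bar\beta$ be the average slope over the pooled observations. We then have
\begin{equation}\label{eq:pool}
m\ge qN/(4V),\qquad\bar\beta\gtrsim1/V .
\end{equation}
Condition further on screening data for which \eqref{eq:pool} holds. The pooled observations remain independent. Their regression functions average to $\bar\eta=\mu+\bar\beta(\eta-\pi_1)$, where $\mu=\E\bar\eta(X)$.

{\it Step 2: The threshold.} Let
\[
\xi=|\widehat\mu-\mu|+\max_{A\in\mathcal A}\big(|\widehat p_A-p_A|+|\widehat e_A-\bar\beta c_A|\big).
\]
Conditionally, $\E\xi^2\lesssim1/m$. Thus $\xi\le\gamma\bar\beta$ outside an event of probability $O(V^2/m)$.

Let $\zeta$ be the maximum of $|\widehat\theta_{A,u}-\theta_{A,u}|$ over all $A\in\mathcal A$ and $u\in\gamma\mathbb Z$ with $|u-p_A|\le c_A$, where we regard Algorithm~\ref{alg:end} as having been run for each such pair. These pairs form a nonrandom set of bounded size. By Lemma~\ref{lem:bits} and Proposition~\ref{pro:end}, unconditionally,
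\begin{equation}\label{eq:zeta}
\E\zeta^2\lesssim\log^4(e/q)/\Gamma^2+(1-q)^s .
\end{equation}
We will not need $\zeta$ to be independent of the pool.

Suppose $\xi\le\gamma\bar\beta$. The selected cube then has $c_A\ge6\gamma$, and both $u$ and $u+\gamma$ are within $2\gamma$ of $p_A$. So both selected pairs enter the maximum defining $\zeta$. By \eqref{eq:theta}, $|\widehat\pi_1-\pi_1|+|\widehat c-c_A|\lesssim\zeta+\xi$. Also $\widehat\pi_1$ and $\widehat c$ are bounded by constants. We compare $\widehat S$ with
\[
S(x):=c_A\{\bar\eta(x)-\mu\}+\bar\beta c_A(\pi_1-1/2)=\bar\beta c_A\{\eta(x)-1/2\}.
\]
Since $|\bar\eta-\mu|\le\bar\beta$, we get $|\widehat S(x)-S(x)|\lesssim|\widehat\eta(x)-\bar\eta(x)|+\xi+\bar\beta\zeta$. If $\widehat\phi(x)\ne\phi^*(x)$, then $|S(x)|\le|\widehat S(x)-S(x)|$. By \eqref{eq:pool}, this implies
\begin{equation}\label{eq:cases}
|\eta(x)-1/2|\le C(V\xi+\zeta)\quad\text{or}\quad|\eta(x)-1/2|\le CV|\widehat\eta(x)-\bar\eta(x)| .
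\end{equation}

{\it Step 3: The regret.} By (A3), the integral of $|2\eta-1|$ over the first set in \eqref{eq:cases} is $O(V^2\xi^2+\zeta^2)$. For the second set, put $a=Vm^{-2/(d+4)}$. By Lemma~\ref{lem:local} and Markov's inequality, a point $x$ belongs to it with conditional probability at most $\min\{1,Ca^4/|\eta(x)-1/2|^4\}$. Split the domain into $\{|\eta-1/2|\le a\}$ and the shells $\{2^ka<|\eta-1/2|\le2^{k+1}a\}$, $k\ge0$. By (A3), the second set contributes at most
\[
Ca^2+C\sum_{k\ge0}(2^ka)^22^{-4k}\lesssim V^2m^{-r}.
\]
Adding the exceptional events, using \eqref{eq:pool} and taking expectations,
\[
{\rm Regret}(\widehat\phi)\lesssim\E(V^3)\,(qN)^{-r}+\E\zeta^2+(1-q)^s .
\]
Lemma~\ref{lem:experts} and \eqref{eq:zeta} give the upper bound. The last assertion of the theorem follows from Theorem~\ref{thm:lower}. \hfill$\blacksquare$

\subsection{Proofs of Corollaries~\ref{cor:equal}--\ref{cor:gold}}

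{\it Corollary~\ref{cor:equal}.} Here $s_*=\min\{s,\lfloor e^{n-1}\rfloor\}$, so $\Gamma\asymp\sqrt n\,L_{s_*}^{3/2}\asymp\sqrt n\min\{n,\log(es)\}^{3/2}$. Theorem~\ref{thm:lower} gives the lower bound. For the upper bound take $\kappa=1$. Condition (w.1) holds. If (w.2) also holds, apply Theorem~\ref{thm:upper}. Otherwise $n<C_1\log(1/q)$, so the middle term is at least $C_1^{-4}$, and the bound $\mR\le1$ suffices.

{\it Corollary~\ref{cor:oracle}.} Part (i) and the necessity in (ii) follow from Theorem~\ref{thm:lower}, \eqref{eq:Gbounds} and $s\le N$. For sufficiency we use Corollary~\ref{cor:equal}. If $n\ge N^r$, its middle term is $O(N^{-r})$. Otherwise $s\ge N^{1-r}$, so $\min\{n,\log(es)\}\gtrsim\log N$, and the middle term is again $O(N^{-r})$.

{\it Corollary~\ref{cor:gold}.} If $n_0\le\Gamma^2/\log^4(e/q)$, ignore the extra sample. Otherwise, let $\widehat\theta_{A,u}$ in Algorithm~\ref{alg:class} be the mean of the bits \eqref{eq:bit} in that sample. This replaces \eqref{eq:zeta} by $\E\zeta^2\lesssim1/n_0$ and gives the upper bound. For the lower bound, require in Section~\ref{sec:pflower} that also $n_0\epsilon^2\le c$. The extra sample has Kullback--Leibler divergence $O(n_0\epsilon^2)$, so ${\rm TV}\le1/2$ in \eqref{eq:twopoint} for small $c$. In the bound for the first term, $qN$ is replaced by $qN+n_0\le2qN$. \hfill$\blacksquare$

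\subsection{Lemmas}

Lemma~\ref{lem:newman} serves the lower bound, and its contour argument is adapted from \citet{N76}. Lemmas~\ref{lem:experts}--\ref{lem:local} serve the upper bounds.

\begin{lemma}\label{lem:newman}
Let $0\le\mu_k\le\lambda_k$ and $\lambda_k>0$ for finitely many $k$, with $\sum_k\lambda_k\le R/2$. Then there is a real function $g$ on $[0,\infty)$ such that, for ${\rm Re}\,z\ge0$,
\[
F(z):=\Big(\frac z{z+R}\Big)^2\prod_k\frac{z-\mu_k}{z+\lambda_k}=1+\int_0^\infty e^{-zt}g(t)\,dt .
\]
It satisfies $\|g\|_1\le4$ and $\|(\delta_0-\delta_\epsilon)*g\|_1\le16R\epsilon$ for all $\epsilon>0$.
\end{lemma}
\noindent Proof of Lemma~\ref{lem:newman}: The rational function $F-1$ vanishes at infinity, and its poles lie inside the circle $|z+R|=R$. By partial fractions, the representation holds with
\[
g(t)=\frac1{2\pi\ii}\oint_{|z+R|=R}F(z)e^{zt}\,dz .
\]
On this circle ${\rm Re}\,z=-|z|^2/(2R)$. Hence
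\[
|z-\mu_k|^2=|z|^2(1+\mu_k/R)+\mu_k^2,\qquad|z+\lambda_k|^2=|z|^2(1-\lambda_k/R)+\lambda_k^2 .
\]
The ratio of these is at most $(1+\lambda_k/R)/(1-\lambda_k/R)\le(1-\lambda_k/R)^{-2}$. Since $\prod_k(1-\lambda_k/R)\ge1/2$, we get $|F(z)|\le2|z|^2/R^2$ on the circle. Also $\int_0^\infty|e^{zt}|\,dt=2R/|z|^2$ for $z\ne0$, and $|z|\le2R$. Fubini's theorem gives $\|g\|_1\le4$ and $\|g'\|_1\le8R$. As $g$ vanishes at infinity, $|g(0)|\le8R$. So $g$, extended by zero to the real line, has total variation at most $16R$, which gives the last claim. \hfill$\blacksquare$

\begin{lemma}\label{lem:experts}
Assume (w.1). Let $I_1,\dots,I_s$ be independent indicators with means at least $q$. Let $J$ be the first index with $I_J=1$ ($J=\infty$ if there is none), and put $\mathcal E=\{J\le j_0\}$ and $N_e=\sum_jn_jI_j$. Then $\PP(\mathcal E^c)\le(1-q)^s+1/N$. Moreover, there is a function $V\ge1$ of the indicators, with $\E V^k\le C(k,\kappa)$ for every $k$, such that on $\mathcal E$,
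\[
qJ\le V,\qquad n_1\le Vn_J,\qquad qN\le VN_e .
\]
\end{lemma}
\noindent Proof of Lemma~\ref{lem:experts}: The first claim follows from $\PP(\mathcal E^c)\le(1-q)^{j_0}$. Let $S_i=I_1+\dots+I_i$ and $D=\max_{0\le i\le s}(qi/2-S_i)$. Since $e^{q/2}(1-q+q/e)\le1$, the sequence $e^{qi/2-S_i}$ is a supermartingale, and $\PP(D\ge x)\le e^{-x}$. Thus $V=(3+2D)^{\kappa+1}$ has bounded moments.

On $\mathcal E$, taking $i=J-1$ gives $2+qJ\le3+2D$. By (w.1), $n_1\le(3+2D)^\kappa n_J\le(3+2D)^\kappa N_e$. With $n_{s+1}=0$, summation by parts gives
\[
N_e=\sum_{i=1}^s(n_i-n_{i+1})S_i\ge qN/2-Dn_1 .
\]
Hence $qN\le\{2+2D(3+2D)^\kappa\}N_e\le VN_e$. \hfill$\blacksquare$

\begin{lemma}\label{lem:bits}
For $P\in\mathcal P$, we have $\max_{A\in\mathcal A}c_A\ge8\gamma$. If $|u-p_A|\le c_A$, then $u\in[0,1]$, and the bits \eqref{eq:bit} of every worker have conditional mean at most $\theta_{A,u}$, with equality for experts.
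\end{lemma}
\noindent Proof of Lemma~\ref{lem:bits}: By (A4) and $|\eta-\pi_1|\le1$, we have $\E(\eta-\pi_1)_+=\frac12\E|\eta-\pi_1|\ge1/(2M)$. So $\eta(x)-\pi_1\ge1/(2M)$ at some point $x$. By (A2), $\eta-\pi_1\ge1/(4M)$ throughout the cube $A$ containing $x$. By (A1), $c_A\ge{\rm vol}(A)/(4M^2)=8\gamma$.

Since $c_A\le\min\{p_A,1-p_A\}$, the condition on $u$ implies $u\in[0,1]$. By \eqref{eq:model}, the bits of worker $j$ have mean
\[
u+\int\eta^j(\one_A-u)\,d\bar P=\theta_{A,u}-(1-a^j)\{c_A+\pi_1(p_A-u)\}-(1-b^j)\{c_A-(1-\pi_1)(p_A-u)\}.
\]
Both expressions in braces are nonnegative. \hfill$\blacksquare$

\begin{lemma}\label{lem:local}
Let $(X_i,Y_i)$, $i\le m$, be independent, with $X_i\sim\bar P$ satisfying (A1) and $Y_i\in\{0,1\}$. Suppose that the average $\bar\eta$ of their regression functions satisfies (A2). Put $h=m^{-1/(d+4)}$. Then the estimate in Step~3 of Algorithm~\ref{alg:class} satisfies $\sup_x\E|\widehat\eta(x)-\bar\eta(x)|^4\lesssim h^8$.
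\end{lemma}
\noindent Proof of Lemma~\ref{lem:local}: This is the standard local linear argument. Let $U_i$ be the column vector $(1,(X_i-x)/h)\,\one\{\|X_i-x\|_\infty\le h\}$, and put
\[
\Sigma=\frac1{mh^d}\sum_iU_iU_i^T,\qquad
W=\frac1{mh^d}\sum_iU_i\{Y_i-\bar\eta(x)-\nabla\bar\eta(x)^T(X_i-x)\}.
\]
Before truncation, the error is the first coordinate of $\Sigma^{-1}W$ whenever $\Sigma$ is invertible. The window contains a cube of side $h/2$ inside $[0,1]^d$ with a vertex at $x$. By (A1), the smallest eigenvalue of $\E\Sigma$ is thus at least some $c>0$. By Bernstein's inequality for the entries, that of $\Sigma$ is at least $c/2$ outside an event of probability $Ce^{-c'mh^d}=Ce^{-c'/h^4}\lesssim h^8$. On that event the error is at most one.

The $X_i$ have a common law and the regression functions average to $\bar\eta$, so Taylor's theorem gives $\|\E W\|\lesssim h^2$. The summands of $W$ are independent and bounded, and each is nonzero with probability $O(h^d)$. Since $mh^d\ge1$, it follows that $\E\|W-\E W\|^4\lesssim(mh^d)^{-2}=h^8$. Combining these bounds proves the lemma. \hfill$\blacksquare$

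\end{document}
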